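# When Is Rebalancing Necessary? Pointwise Consistency and Exact Rates of Infinite Centered Random Forests for a Rare Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** With imbalanced data, a forest can be trained on the original sample, or on an undersampled one and then corrected through the odds. We ask whether the second procedure can succeed where the first fails, when both start from the same observations. For infinite centered random forests and a vanishing minority proportion, it can. We characterize the forests that are consistent in relative error at almost every point. If the training sample keeps a fixed minority share, no regularity or moment condition is needed. Otherwise, the exact condition is that the Kullback–Leibler divergence between the classes be finite, or that boundedly many depths be used between consecutive squares. We also find the optimal rate exponent at a prescribed point. With $N$ minority observations in dimension $d$, no tuning of the original forest is consistent for all locally smooth densities once the imbalance ratio is a power of $N$ larger than $\log_2(d/(d-1))$. The rate of the rebalanced forest, in terms of $N$, does not depend on the imbalance.

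## 1 Introduction

### 1.1 Motivation and context

Consider the estimation of $\mu(x)=\mathbb P(Y=1\mid X=x)$ when $p=\mathbb P(Y=1)$ is small. A common recipe discards majority observations until the minority share reaches some $p'>p$, fits a predictor, and then corrects its odds. Mayala et al. (2025) study this recipe for the Infinite Centered Random Forest (ICRF), and call the corrected estimator the Importance Sampling ICRF (IS-ICRF). Their Theorem 3.5 shows that its variance is smaller than that of the ICRF by a factor $O(p)$. In that comparison both forests receive $n$ observations, so the rebalanced one sees about $p'/p$ times as many minority points.

We ask a different question. *If both estimators are computed from one dataset, can the rebalanced forest estimate something that the original forest cannot?*

One might expect not. Undersampling adds no information, and within a leaf the odds correction exactly undoes the rebalancing. However, the correction is applied after the trees have been averaged, and the two operations do not commute. In the original forest, an atypical tree can predict $1/p$ times as much as a typical one. After rebalancing, the factor is only $1/p'$. We show that this cap on the influence of a tree can decide whether the forest is consistent.

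Section 2 defines the estimators and characterizes almost everywhere consistency. Section 3 gives the rates at a prescribed point. The proofs are in Appendices A to C.

### 1.2 Main contributions

Theorem 2.4 is a necessary and sufficient condition for almost everywhere consistency. It involves the rebalancing level, the sequence of depths, and the law of the likelihood ratio. The balanced IS-ICRF always satisfies it. In contrast, for the usual logarithmic depths, every likelihood ratio law with infinite Kullback–Leibler divergence is realized by a pair of class distributions for which the ICRF fails at almost every point. The failure disappears if the depths are restricted to perfect squares.

Theorem 3.1 treats a uniform majority class and a minority density that is Lipschitz near the query point. It gives the best rate exponent over all depths and subsample sizes. As the imbalance grows, rebalancing first leaves this exponent unchanged, then improves it, and finally becomes necessary for consistency.

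To our knowledge, these are the first results that separate a forest from its rebalanced version, on the same data, in consistency or in rate.

### 1.3 Related Work

**Centered Random Forests.** The model is due to Breiman (2004) and was analyzed by Biau (2012). Klusowski (2021) found its rate for Lipschitz regression, which is the exponent $r(0)$ below. Neumeyer et al. (2025) construct confidence bands, Bettinger et al. (2026) give pointwise rates for single trees, and Bladt and Lemvig (2026) study pointwise and uniform consistency of honest forests. None of these works concerns relative error for a vanishing class.

**Imbalanced learning.** The IS correction for infinite forests comes from Mayala et al. (2024). Vanishing minority proportions are considered by Owen (2007) and Aghbalou et al. (2023). Chatterji et al. (2022) show that undersampling can be minimax optimal, which does not imply that a given learner needs it. Sakho et al. (2026) observe that, for a fixed distribution and a consistent learner, weighting changes nothing asymptotically beyond a shift of threshold. They also find numerically that isolated peaks can favor weighting for shallow CART trees.

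**Almost everywhere convergence.** Olshen (2007) shows that tree estimates can diverge almost everywhere along specially chosen partitions that are not nested. Here the partitions of each tree are nested, and the divergence is created by averaging. Blackwell and Dubins (1963) showed, on an abstract probability space, that conditioning can destroy almost everywhere convergence, and identified the role of $L\log L$. Our counterexample is inspired by their result, but must work with the fixed splitting rule of centered trees. As in Olshen's argument, we randomize the construction and apply Fubini's theorem. Lemma B.1 uses the classical Calderón–Zygmund stopping time.

**Notation.** We work on $[0,1)^d$ with $d\ge2$. A *shape* is a vector $m$ of $d$ nonnegative integers, and $|m|=\sum_i m_i$. The box $A_m(x)$ consists of the points $y$ such that $y_i$ and $x_i$ share their first $m_i$ binary digits, for every $i$. Limits are taken as $n\to\infty$, and the index $n$ is often omitted.

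## 2 Almost everywhere consistency of ICRFs

### 2.1 Preliminaries

Let $P_y$ be the law of $X$ given $Y=y$. These two laws are fixed, with $P_1\ll P_0$ and likelihood ratio $\ell=dP_1/dP_0$. The original data are $n$ i.i.d. observations with minority probability $p=p_n$, where $p\to0$ and $np\to\infty$. The class counts are $n_0$ and $n_1$. By Bayes' formula,

$$\mu_n(x)=p\,\psi_p(\ell(x)),\qquad\text{where}\quad \psi_q(u)=\frac{u}{1-q+qu}.$$

As in Mayala et al. (2025), the forest is trained on $n'$ i.i.d. pairs $(X_i',Y_i')$ with the same class distributions and minority probability $p'\in[p,1/2]$. Let $N=n'p'$ be the expected number of minority training points. We assume that $N\to\infty$ and $N\le np$.

**Remark 2.1.** Such a sample can be extracted from the original one. Draw $n'=\lfloor np/(2p')\rfloor$ independent Bernoulli$(p')$ labels, and give each an unused original covariate of the same class. Neither class runs out, except on an event of vanishing probability, which does not affect convergence in probability. Then $N\sim np/2$.

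A centered tree of depth $k\ge1$ halves every cell along a uniformly chosen coordinate, for $k$ successive levels. Its leaf at $x$ is therefore $A_K(x)$, where $K=K(k)$ is multinomial with $k$ trials and $d$ equal probabilities. We write $\mathbb E_K$ for expectation over $K$ alone. With subsample size $1\le s\le n'$ and the convention $0/0=0$, the infinite forest is

$$\widehat\mu_{\rm RB}(x)=\binom{n'}{s}^{-1}\sum_{|S|=s}\mathbb E_K\left[\frac{\sum_{i\in S}Y_i'\,\mathbf 1\{X_i'\in A_K(x)\}}{\sum_{i\in S}\mathbf 1\{X_i'\in A_K(x)\}}\right].$$

**Definition 2.2 (Estimators).** The ICRF is $\widehat\mu=\widehat\mu_{\rm RB}$ trained on the original data, so that $p'=p$ and $n'=n$. The IS-ICRF is

$$\widehat\mu=\frac{n_1(1-p')\widehat\mu_{\rm RB}}{n_0p'(1-\widehat\mu_{\rm RB})+n_1(1-p')\widehat\mu_{\rm RB}}.$$

Statements about $\widehat\mu$ apply to both estimators. Since $\mu_n(x)/p\to\ell(x)$, errors must be measured in units of $p$.

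**Definition 2.3 (Consistency).** The estimator is *consistent at $x$* if $(\widehat\mu(x)-\mu_n(x))/p\to0$ in probability.

### 2.2 A necessary and sufficient condition

In this section the deterministic sequences $(p',n',s,k)$ satisfy the following condition.

**(G) Tree complexity.** $k\to\infty$, $s/2^k\to\infty$ and $N/2^k\to\infty$.

Call a set $D$ of positive integers *sparse* if

$$\sup_{h\in\mathbb N}\ \#\big(D\cap[h^2,(h+1)^2)\big)<\infty .$$

Let $D_\varepsilon=\{k_n:\ p_n'<\varepsilon\}$ be the set of depths used with a minority share below $\varepsilon$. If $\rho$ is the law of $\ell$ under $P_0$, then $\int u\log u\,\rho(du)={\rm KL}(P_1\|P_0)$.

**Theorem 2.4.** *Assume (G), and let $\rho$ be a probability law on $[0,\infty)$ with mean one. The following are equivalent.*

*(a) For every pair $(P_0,P_1)$ with likelihood ratio law $\rho$, the estimator $\widehat\mu$ is consistent at $P_0$-almost every $x$.*

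*(b) Either $\int u\log u\,\rho(du)<\infty$, or $D_\varepsilon$ is sparse for some $\varepsilon>0$.*

*If (b) fails, there is such a pair for which, at $P_0$-almost every $x$, we have $\widehat\mu(x)/p\to\infty$ in probability along a subsequence depending on $x$.*

**Corollary 2.5.** *Assume (G).*

*(i) If $\inf_n p_n'>0$, the IS-ICRF is consistent almost everywhere for every pair $P_1\ll P_0$.*

*(ii) If $p_n'\to0$, as for the ICRF, and $\sup_n(k_{n+1}-k_n)<\infty$, then (a) holds if and only if the Kullback–Leibler divergence is finite.*

*(iii) If every $k_n$ is a perfect square, both estimators are consistent almost everywhere for every pair $P_1\ll P_0$.*

The proofs are in Appendix B. Part (ii) covers the usual choice $k=\lfloor\beta\log_2n\rfloor$. For such depths, universal consistency is lost as soon as $p'\to0$, however slowly.

Squares appear because the number of splits along a coordinate fluctuates by about $\sqrt k$. For two depths much further apart than this, the deeper leaf is usually contained in the shallower one, even across independent trees. For closer depths it usually is not.

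Two points delimit the negative result. First, the bad depths depend on $x$, and the error at a random test point drawn from $P_0$ always vanishes in probability (Remark B.2). Second, the majority law that we construct is singular and depends on the tuning. We do not know whether it can be taken uniform. The next section shows what happens for a uniform majority at a prescribed point.

## 3 ICRFs at a prescribed point

### 3.1 Exact rates

Let $P_0$ be uniform and fix $x\in[0,1)^d$. Let $\mathcal L(x)$ be the set of probability densities $\ell$ that are Lipschitz on some neighborhood of $x$. We measure the imbalance of the training sample by the exponent $\gamma\ge0$ in

$$1/p'=N^{\gamma+o(1)}.$$

Condition (G) is no longer assumed. A *tuning* is any pair of deterministic sequences with $1\le s\le n'$ and $k\to\infty$. It *attains the exponent $r$* if $(\widehat\mu(x)-\mu_n(x))/p=O_{\mathbb P}(N^{-r})$ for every $\ell\in\mathcal L(x)$. Set

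$$a=\log_2\frac{2d}{2d-1},\qquad b=\log_2\frac{d}{d-1},\qquad r(\gamma)=\min\Big\{\frac{a}{1+2a},\ \frac{b-\gamma}{1+2b}\Big\}.$$

**Theorem 3.1.** *(i) Let $\gamma<b$. The tuning $s=n'$, $k=\lfloor(1-2r(\gamma))\log_2N\rfloor$ attains every exponent $r<r(\gamma)$. No tuning attains an exponent $r>r(\gamma)$.*

*(ii) Let $\gamma>b$. There is a density $\ell^*$, constant near $x$ and depending only on $x$, with the following property. Every tuning that is consistent at $x$ when $\ell\equiv1$ satisfies $\widehat\mu(x)/p\to\infty$ in probability when $\ell=\ell^*$.*

The proof is in Appendix C. The density $\ell^*$ has one integrable peak, at distance $1/16$ from $x$ along a coordinate axis. A fraction of about $2^{-bk}$ of the trees have a leaf long enough to reach it, and these trees can predict about $1/p'$ times the correct value.

### 3.2 Comparison of ICRF and Importance Sampling ICRF on the same data

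Suppose that the original imbalance satisfies $1/p=(np)^{\gamma+o(1)}$. The ICRF has $N=np$ and imbalance exponent $\gamma$. The IS-ICRF with $p'=1/2$, built as in Remark 2.1, has $N\sim np/2$ and imbalance exponent $0$. Its optimal exponent is therefore always $r(0)=a/(1+2a)$. With $\gamma_0=(b-a)/(1+2a)$, Theorem 3.1 gives three regimes.

| Original imbalance | ICRF | IS-ICRF |
|---|---|---|
| $\gamma\le\gamma_0$ | $a/(1+2a)$ | $a/(1+2a)$ |
| $\gamma_0<\gamma<b$ | $(b-\gamma)/(1+2b)$ | $a/(1+2a)$ |
| $\gamma>b$ | inconsistent | $a/(1+2a)$ |

*Table 1: Optimal exponents over $\mathcal L(x)$, in terms of $np$.*

The thresholds $(\gamma_0,b)$ are about $(0.32,1)$ for $d=2$ and $(0.068,0.152)$ for $d=10$. In dimension ten, the ICRF thus already fails for $p=n^{-0.14}$.

The gain is in the bias, and it requires a concentrated minority class. For bounded densities, as assumed by Mayala et al. (2025), the ICRF attains every exponent below $r(0)$ whatever the value of $\gamma$ (see Appendix C.1).

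## A Preliminary results

For $0<q\le1/2$, the function $\psi_q$ is increasing and

$$\tfrac12\min(u,1/q)\le\psi_q(u)\le\min(2u,1/q),\qquad \frac1{2(1+u)^2}\le\psi_q'(u)\le2. \tag{1}$$

Set $R_n(x)=\widehat\mu_{\rm RB}(x)/p'$ and $\Delta_n(x)=R_n(x)-\psi_{p'}(\ell(x))$.

**Lemma A.1 (Removing the correction).** *Consistency at $x$ is equivalent to $\Delta_n(x)\to0$ in probability. For $0<r\le1/2$, we have $(\widehat\mu(x)-\mu_n(x))/p=O_{\mathbb P}(N^{-r})$ if and only if $\Delta_n(x)=O_{\mathbb P}(N^{-r})$. If $R_n(x)\to\infty$ in probability along a subsequence, so does $\widehat\mu(x)/p$.*

*Proof.* For the ICRF, $\widehat\mu/p=R_n$ and there is nothing to prove. For the IS-ICRF, define $\widehat\ell\in[0,\infty]$ by $R_n(x)=\psi_{p'}(\widehat\ell)$. Then

$$\widehat\mu(x)/p=\psi_p(\xi\widehat\ell),\qquad \xi=\frac{n_1(1-p)}{n_0p}=1+O_{\mathbb P}(N^{-1/2}).$$

By monotonicity and the derivative bounds in (1), each convergence or rate statement is equivalent to the same statement for $\widehat\ell-\ell(x)$. The last assertion follows from the first part of (1), since $p\to0$. ∎

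For a box $A$ with $P_0(A)>0$, define $R_n(A)$ as $R_n(x)$ with the random leaf replaced by $A$. Thus $R_n(x)=\mathbb E_K R_n(A_K(x))$. Put

$$\pi_A=(1-p')P_0(A)+p'P_1(A),\qquad \psi_A=\psi_{p'}\Big(\frac{P_1(A)}{P_0(A)}\Big)=\frac{P_1(A)}{\pi_A}.$$

We also write $\ell_m(x)=P_1(A_m(x))/P_0(A_m(x))$.

**Lemma A.2 (Error in one leaf).** *We have $\mathbb ER_n(A)=\psi_A(1-(1-\pi_A)^s)$ and ${\rm Var}\,R_n(A)\le3\psi_A/(N\pi_A)$. Consequently,*

$$\mathbb E|R_n(A)-\psi_A|\le\frac{3(1+\psi_A)}{\sqrt{\min(s,N)P_0(A)}}, \tag{2}$$

*and, when $P_1(A)>0$,*

$$\mathbb E|R_n(A)-\psi_A|\le\psi_A\Big(e^{-s\pi_A}+\sqrt{3/(NP_1(A))}\Big). \tag{3}$$

*Proof.* Let $\bar Y$ be the leaf average for one subsample, let $B\sim{\rm Bin}(s,\pi_A)$ be its leaf count, and let $\nu=p'\psi_A$. Given $B>0$, the variable $\bar Y$ is the mean of $B$ independent Bernoulli$(\nu)$ variables. This gives the expectation. Since $\mathbb E(1+B)^{-1}\le1/(s\pi_A)$, it also gives

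$${\rm Var}\,\bar Y\le\mathbb E(\bar Y-\nu)^2\le2\nu\,\mathbb E(1+B)^{-1}+\nu(1-\pi_A)^s\le\frac{3\nu}{s\pi_A}.$$

A U-statistic of order $s$ on $n'$ observations has variance at most $s/n'$ times that of its kernel (Hoeffding, 1948). This proves the variance bound, and (3) follows. For (2), use $\pi_A\ge P_0(A)/2$, $e^{-v/2}\le v^{-1/2}$ and $\sqrt{6\psi_A}\le2(1+\psi_A)$. ∎

We will twice use the following form of Markov's inequality, for $z>0$:

$$0\le Z\le z\ \text{ and }\ \mathbb EZ\ge z/2\quad\Longrightarrow\quad\mathbb P(Z\ge z/4)\ge1/3. \tag{4}$$

## B Proof of Theorem 2.4 and Corollary 2.5

### B.1 Condition (b) is sufficient

**Lemma B.1 (Sparse depths).** *If $D$ is sparse, then for $P_0$-almost every $x$ there is $\lambda<\infty$ such that $\sum_{k\in D}\mathbb E_K(\ell_{K(k)}(x)-\lambda)_+<\infty$.*

*Proof.* Let $\mathcal F_m$ be generated by the boxes of shape $m$, and let $E_0$ denote expectation under $P_0$, so that $\ell_m=E_0[\ell\mid\mathcal F_m]$. Fix $\lambda>0$ and set

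$$\tau=\inf\{t\ge0:\ \ell_{(t,\dots,t)}>\lambda\}.$$

Doob's inequality gives $P_0(\tau<\infty)\le1/\lambda$.

Given $m$, split $\ell$ according to whether $\tau\le\min m$, $\min m<\tau\le\max m$, or $\tau>\max m$. The first event belongs to $\mathcal F_m$, so its contribution to $\ell_m$ vanishes on $\{\tau=\infty\}$. The third contributes at most $\lambda$, as one sees by conditioning first on the cubes of side $2^{-\max m}$. Hence, on $\{\tau=\infty\}$,

$$(\ell_m-\lambda)_+\le E_0\big[\ell\,\mathbf 1\{\min m<\tau\le\max m\}\mid\mathcal F_m\big].$$

Integrating and using $E_0\ell=1$, we get

$$\int_{\{\tau=\infty\}}\sum_{k\in D}\mathbb E_K(\ell_{K(k)}-\lambda)_+\,dP_0\le\sup_{t\ge0}\sum_{k\in D}\mathbb P\big(\min K(k)<t\le\max K(k)\big).$$

By Hoeffding's inequality, each probability on the right is at most

$$d\,e^{-2(t-k/d)^2/k}\le d\,e^{-2(\sqrt k-\sqrt{dt})^2/d^2}.$$

Each unit interval contains a bounded number of the points $\sqrt k$, $k\in D$, so the supremum is finite. Letting $\lambda\to\infty$ along the integers finishes the proof. ∎

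Realize $K(0),K(1),\dots$ as the successive positions of one random walk. Almost surely all its coordinates tend to infinity. Along such a path, the boxes of shape $K(k)$ form nested partitions that generate the Borel sets. Under $P_0$, the martingale $\ell_{K(k)}$ therefore converges to $\ell$ almost everywhere. Also, $2^{-k}/P_0(A_{K(k)}(\cdot))$ is a nonnegative supermartingale, so it is bounded in $k$ almost everywhere.

By Fubini's theorem, for almost every $x$ both properties hold along almost every path. Fix such an $x$, write $K=K(k_n)$, and set

$$\eta_n=\mathbb E\big|R_n(A_K(x))-\psi_{p'}(\ell(x))\big|,$$

where the expectation is over the data only. By (1), (2) and (G), $\eta_n\to0$ along almost every path. Moreover,

$$\eta_n\le\psi_{p'}(\ell_K(x))+2\ell(x),\qquad \mathbb E|\Delta_n(x)|\le\mathbb E_K\eta_n. \tag{5}$$

By Lemma A.1, it remains to show that $\mathbb E_K\eta_n\to0$.

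Suppose first that the divergence is finite. Doob's $L\log L$ inequality gives, for every path,

$$E_0\sup_k\ell_{K(k)}\le\tfrac{e}{e-1}\big(1+E_0[\ell\log_+\ell]\big).$$

So for almost every $x$, the supremum $\sup_k\ell_{K(k)}(x)$ is integrable over paths. Dominated convergence applies by (1) and (5).

Suppose instead that $D_\varepsilon$ is sparse, and take $\lambda$ from Lemma B.1. By (1),

$$\psi_{p'}(\ell_K(x))\le1/\varepsilon+2\lambda+2(\ell_K(x)-\lambda)_+\,\mathbf 1\{k_n\in D_\varepsilon\}.$$

The $\mathbb E_K$-expectation of the last term tends to zero. Thus $\eta_n$ is at most a constant plus a term that vanishes in $L^1$, and again $\mathbb E_K\eta_n\to0$. This proves (a). ∎

**Remark B.2.** When $x$ is drawn from $P_0$, the variables $\ell_K(x)$ are conditional expectations of $\ell$, hence uniformly integrable. By (5), $\int\mathbb E|\Delta_n|\,dP_0\to0$ under (G) alone.

### B.2 Construction of the counterexample

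Assume that $\int u\log u\,\rho(du)=\infty$ and that no $D_\varepsilon$ is sparse.

We define the binary digits of $X\sim P_0$ in independent blocks. In each block there is a special type, which forces a large likelihood ratio, and there are ordinary types $1,\dots,T$. Raising the depth removes ordinary types from a leaf in increasing order. Splitting the first coordinate more often removes them in decreasing order. At a suitable depth, a point of type $r$ shares its leaf with the special type and with types $r,\dots,u$ only, where $u$ depends on the tree. Averaging over trees then produces a harmonic sum of order $\log T$.

**Types.** For $j\ge4$, set

$$\alpha_j=\frac{\rho([2^j,2^{j+1}))}{\rho([0,2^{j+1}))},\quad S_j=\sum_{i=4}^ji2^i\alpha_i,\quad\lambda_j=\min(j,1+S_j),\quad\beta_j=\min\Big(\frac{j\alpha_j}{\lambda_j},2^{-j-1}\Big).$$

Markov's inequality gives $\alpha_j\le2^{1-j}$. The assumption on $\rho$ gives $S_j\to\infty$, so $\lambda_j\to\infty$. The series $\sum_j(S_j-S_{j-1})/(1+S_j)$ diverges by the Abel–Dini theorem. Therefore

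$$\sum_j2^j\beta_j=\infty,\qquad\text{and}\qquad\frac{\alpha_j}{\alpha_j+\beta_j}\ge\frac{\lambda_j}{2j}\ \text{ when }\alpha_j>0. \tag{6}$$

Let the types $C_j$ be independent. The variable $C_j$ equals $*$ with probability $\alpha_j$, equals each of $1,\dots,2^j$ with probability $\beta_j$, and equals $0$ otherwise. The last probability is at least $3/8$.

**Blocks.** Block $j$ consists of the digit positions $e_{j-1}+1,\dots,e_j$ of all coordinates, where $e_3=0$. Given the earlier blocks, put $T=2^j$, $t=j+2$ and $f=e_{j-1}+1$.

Since $D_{1/T}$ is not sparse, there are arbitrarily large $h$ for which $D_{1/T}\cap[h^2,(h+1)^2)$ contains depths $\kappa_1<\dots<\kappa_T$ with gaps at least $t$. For such an $h$, set

$$e_j=(h+1)^2,\qquad\delta=\lfloor h/T\rfloor,\qquad\theta_i=\lfloor h^2/d\rfloor-i\delta,\qquad I_u=[\theta_{u+1}+t,\ \theta_u].$$

Take $h$ large enough that $\delta\ge2t$ and $\theta_{T+1}>f$. The intervals $I_1,\dots,I_T$ are disjoint. Each contains at least $h/(4T)$ integers, all within $4h$ of every $\kappa_r/d$. By the de Moivre–Laplace local limit theorem, $K_1(\kappa_r)$ takes each of these values with probability at least $8c/h$ for large $h$, where $c>0$ depends only on $d$. Also, $\mathbb P(\min K(\kappa_r)<f)\to0$ as $h\to\infty$. We may therefore require

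$$\mathbb P\big(K_1(\kappa_r)\in I_u,\ \min K(\kappa_r)\ge f\big)\ge c/T\qquad(1\le r,u\le T). \tag{7}$$

The earlier blocks depend on random lists, described next, which have finitely many realizations. Let $w>0$ be a lower bound, valid for all these realizations, on the nonzero probabilities of the digit patterns in the earlier blocks. If $\alpha_j>0$, condition (G) lets us also take $h$ so large that

$$w\alpha_j\min(s_n,N_n)\,2^{-k_n}\ge j\qquad\text{whenever }k_n\ge h^2. \tag{8}$$

All these choices are deterministic.

**Lists.** A *body* is an assignment of digits, in all coordinates, to the positions strictly between $f$ and $e_j$. For each $1\le i\le T$, draw a list of $M_i=2^{\kappa_i-df}$ bodies as follows. The digits of the first coordinate beyond position $\theta_i$ are fair bits, drawn once and shared by the whole list. All other digits are independent fair bits. Different lists, and the lists of different blocks, are independent. Each member of a list is marginally uniform.

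**The majority law.** Given the lists, the blocks of $X$ are filled independently by three rules.

1. At position $f$, every coordinate has the digit $\mathbf 1\{C_j\ne0\}$, called the *flag*.
2. If $C_j\in\{0,*\}$, the body is uniform. If $C_j=i\ge1$, it is a uniformly chosen member of list $i$.
3. At position $e_j$, the first coordinate has the digit $\mathbf 1\{C_j=*\}$. The other coordinates have a common, independent fair bit $V_j$.

Almost surely infinitely many flags vanish, so these are the binary digits of a point of $[0,1)^d$. Its law given the lists is $P_0$.

**The minority law.** Let $J$ be the last $j$ with $C_j=*$, and let $J=3$ if there is none. It is finite because $\sum_j\alpha_j<\infty$. The product $\prod_{i>j}(1-\alpha_i)$ telescopes to $\rho([0,2^{j+1}))$. Hence $\mathbb P(J=j)=\rho([2^j,2^{j+1}))$ for $j\ge4$, and $\mathbb P(J=3)=\rho([0,16))$.

The variable $V=\sum_{j\ge4}2^{3-j}V_j$ is uniform and independent of $J$, and both can be read from $X$. Define $\ell(X)$ as the $V$-quantile of $\rho$ conditioned on the interval associated with $J$. Then $\ell(X)$ has law $\rho$, and $\ell(X)\ge2^j$ whenever $C_j=*$. Set $dP_1=\ell\,dP_0$.

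### B.3 Divergence of the forest

We first work under the joint law of the lists and of $X$. Fix $j$ with $\alpha_j>0$, and condition on $C_j=r$, where $1\le r\le T/2$.

Consider a shape $m$ with $|m|=\kappa_r$ and $\min m\ge f$. The box $A_m(X)$ fixes the earlier blocks, the flag, and exactly $\log_2M_r$ body digits. It fixes nothing else, since $\kappa_r<e_j$. Let $H_i$ be $M_r$ times the fraction of list $i$ that agrees with $X$ on these body digits. Let $w(X)\ge w$ be the probability of the pattern of $X$ in the earlier blocks. Then

$$P_0(A_m(X))=\frac{w(X)}{M_r}\Big(\alpha_j+\beta_j\sum_{i=1}^TH_i\Big),\qquad P_1(A_m(X))\ge\frac{w(X)}{M_r}\,T\alpha_j. \tag{9}$$

Call $m$ *admissible* if, in addition, $m_1\in I_u$ for some $u\ge r$. The lists other than list $r$ are independent of the body of $X$. For an admissible shape there are four cases.

- If $i<r$, a union bound gives $\mathbb P(H_i>0)\le M_i/M_r\le2^{-t}$.
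- If $i>u$, then $m_1\ge\theta_i+t$. At least $t$ shared digits of list $i$ must agree with $X$, so $\mathbb P(H_i>0)\le2^{-t}$.
- If $r<i\le u$, then $\mathbb EH_i=1$.
- If $i=r$, the box fixes no shared digit, because $m_1\le\theta_r$. Thus $\mathbb EH_r=1+(M_r-1)/M_r\le2$.

Since $T2^{-t}=1/4$, Markov's inequality shows that the event $G_m=\{\sum_iH_i\le4(u-r+2)\}$ has probability at least $1/2$. On $G_m$, (6) and (9) give

$$\min(\ell_m(X),T)\ge y_m:=\frac{T\lambda_j}{8j(u-r+2)}.$$

Summing over admissible shapes, define

$$Z=\sum_m\mathbb P(K(\kappa_r)=m)\,y_m\mathbf 1_{G_m},\qquad z=\sum_m\mathbb P(K(\kappa_r)=m)\,y_m.$$

By (7), and because $r\le T/2$ and $j\ge4$,

$$z\ge\frac{c\lambda_j}{8j}\sum_{u=r}^T\frac1{u-r+2}\ge\frac{c\lambda_j}{8j}\log\frac T4\ge\frac{c\lambda_j}{32}.$$

By (4), we have $Z\ge c\lambda_j/128$ with conditional probability at least $1/3$.

Let $\mathcal E_j$ be the event that $1\le C_j\le T/2$ and that this last bound holds with $r=C_j$. It has probability at least $2^j\beta_j/6$. It depends only on the type, lists and body of block $j$, so the events $\mathcal E_j$ are independent. Indices with $\alpha_j=0$ contribute nothing to the series in (6). By the second Borel–Cantelli lemma, infinitely many $\mathcal E_j$ occur almost surely. By Fubini's theorem, we can fix the lists so that this remains true.

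For the resulting pair $(P_0,P_1)$, almost every $x$ has infinitely many blocks $j$ with flag $1$ and with a depth $\kappa_r$ such that

$$\mathbb E_K\big[\min(\ell_K(x),T)\,\mathbf 1\{\min K\ge f\}\big]\ge c\lambda_j/128,\qquad K=K(\kappa_r).$$

For each such $j$, choose $n$ with $k_n=\kappa_r$ and $p_n'<1/T$. This is possible because $\kappa_r\in D_{1/T}$. By (1),

$$\Psi_j:=\mathbb E_K\big[\psi_{p'}(\ell_K(x))\,\mathbf 1\{\min K\ge f\}\big]\ge c\lambda_j/256\longrightarrow\infty.$$

By (9), every leaf in this expectation has $P_0$-mass at least $w\alpha_j2^{-k_n}$. Therefore (2) and (8) yield

$$\mathbb E\,\Big|\mathbb E_K\big[R_n(A_K(x))\,\mathbf 1\{\min K\ge f\}\big]-\Psi_j\Big|\le\frac{3(1+\Psi_j)}{\sqrt j}.$$

The other leaves contribute nonnegative terms, so $R_n(x)\to\infty$ in probability along this subsequence. Lemma A.1 completes the proof of Theorem 2.4. ∎

### B.4 Proof of Corollary 2.5

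In case (i), $D_\varepsilon$ is empty for small $\varepsilon$. In case (iii), every $D_\varepsilon$ is sparse. In case (ii), every $D_\varepsilon$ contains $k_n$ for all large $n$. It is thus infinite with bounded gaps, and is not sparse. Theorem 2.4 gives the three statements. ∎

## C Proof of Theorem 3.1

By Lemma A.1, it suffices to study $R_n=R_n(x)$ and $\Delta_n=\Delta_n(x)$. Positive constants $c,C$ may change from line to line. Since $K_1\sim{\rm Bin}(k,1/d)$, for fixed $t$ and large $k$ we have

$$\mathbb E2^{-K_1}=2^{-ak},\qquad\mathbb P(K_1<t)\le tk^t2^{-bk},\qquad\mathbb P(K_1=3)\ge ck^32^{-bk}. \tag{10}$$

### C.1 Upper bound

Choose $t$ such that $\ell$ is Lipschitz on $A_{(t,\dots,t)}(x)$. Separating the cases $\min K\ge t$ and $\min K<t$, we obtain from (1) and (10)

$$\mathbb E_K\big|\psi_{p'}(\ell_K(x))-\psi_{p'}(\ell(x))\big|\le C2^{-ak}+Ck^t2^{-bk}/p'. \tag{11}$$

For the stated tuning, the right side is at most $N^{-r(\gamma)+o(1)}$. In particular, $\mathbb E_K\psi_{p'}(\ell_K(x))$ is bounded. By (2), the sampling error is at most $C\sqrt{2^k/N}\le CN^{-r(\gamma)}$ in $L^1$. Hence $\mathbb E|\Delta_n|\le N^{-r(\gamma)+o(1)}$.

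If $\ell$ is bounded, the factor $1/p'$ in (11) can be replaced by a constant. The depth $\lfloor(1-2r(0))\log_2N\rfloor$ then gives $\mathbb E|\Delta_n|\le N^{-r(0)+o(1)}$ for every $\gamma$.

### C.2 Two test densities

Let $x^*$ be obtained from $x$ by flipping the fourth binary digit of its first coordinate. Let $Q_i$ be the dyadic cube of side $2^{-i}$ that contains $x^*$. Define the probability densities

$$g^{(1)}(y)\propto|y_1-x_1|,\qquad g^{(2)}\propto\sum_{i\ge5}i^{-2}2^{id}\,\mathbf 1_{Q_i}.$$

Both belong to $\mathcal L(x)$ and vanish at $x$, and $g^{(2)}$ vanishes near $x$.

Write $g_m$ for the average of $g$ over $A_m(x)$. Then $g^{(1)}_m\ge2^{-m_1}/2$. If $m_1=3$ and $|m|=k\ge5$, the box $A_m(x)$ contains $Q_k$, so its $g^{(2)}$-mass is at least $ck^{-2}$. Since $b\le1$, (10) gives

$$\mathbb E_K\min(g_K^{(1)},1/p')\ge2^{-ak}/2, \tag{12}$$

$$\mathbb E_K\big[\min(g_K^{(2)},1/p')\,\mathbf 1\{K_1=3\}\big]\ge c\min(k,\,2^{-bk}/p'). \tag{13}$$

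Finally, let $\Omega$ be the union of all possible leaves at $x$. Its volume is at most $(k+1)^d2^{-k}$.

### C.3 Lower bound

Suppose that a tuning attains an exponent $r\in(0,1/2)$. We show that $r\le r(\gamma)$, which suffices because $r(\gamma)<1/2$.

**Step 1: the depth cannot be too large.** Take $\ell\equiv1$, so that labels and covariates are independent. Then $R_n=\sum_iW_iY_i'$, where the weights $W_i\ge0$ depend only on the covariates and vanish when $X_i'\notin\Omega$.

Let $(\widetilde Y_i)$ be an independent copy of the labels. Put

$$\widetilde R_n=\sum_iW_i\widetilde Y_i,\qquad B_i=|Y_i'-\widetilde Y_i|,\qquad M=\sum_iB_i\mathbf 1\{X_i'\in\Omega\}.$$

Given the training sample, (4) applies to $\sum_iW_iY_i'(1-\widetilde Y_i)$ with $z=R_n$. This sum is at most $\sum_iW_iB_i$. Moreover, $R_n\to1$ in probability and $\mathbb EM\le2N(k+1)^d2^{-k}$. So, with probability at least $1/3-1/12-o(1)$,

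$$\sum_iW_iB_i\ge1/8\qquad\text{and}\qquad M\le24N(k+1)^d2^{-k}.$$

On this event, the Cauchy–Schwarz inequality gives

$$\sigma^2:=\sum_iW_i^2B_i\ge\frac{c\,2^k}{N(k+1)^d}.$$

Given the covariates and the $B_i$, the difference $R_n-\widetilde R_n$ is a Rademacher sum with variance $\sigma^2$. By the Paley–Zygmund inequality, its modulus is at least $\sigma/2$ with probability at least $3/16$. But $R_n-\widetilde R_n=O_{\mathbb P}(N^{-r})$. Hence

$$2^k\le N^{1-2r+o(1)}. \tag{14}$$

**Step 2: empty leaves must be rare.** Still with $\ell\equiv1$, Lemma A.2 gives $\mathbb E\Delta_n=-(1-2^{-k})^s$ and $\mathbb E|\Delta_n-\mathbb E\Delta_n|\le\sqrt{3\cdot2^k/N}$. By (14) and $\Delta_n=O_{\mathbb P}(N^{-r})$, we get $(1-2^{-k})^s\le N^{-r+o(1)}$. Since $k\to\infty$,

$$s2^{-k}\ge(r-o(1))\log N. \tag{15}$$

**Step 3: the bias.** Fix $\varepsilon\in(0,1)$ and take $\ell=1-\varepsilon+\varepsilon g$, with $g\in\{g^{(1)},g^{(2)}\}$. For every leaf, both $\pi_A$ and $P_1(A)$ are at least $(1-\varepsilon)2^{-k}$. Let $\Psi=\mathbb E_K\psi_{p'}(\ell_K(x))$. By (3), (14) and (15),

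$$\mathbb E|R_n/\Psi-1|\le N^{-(1-\varepsilon)r+o(1)}.$$

On the other hand, $R_n=\psi_{p'}(1-\varepsilon)+O_{\mathbb P}(N^{-r})$. Thus the deterministic sequence $\Psi$ is bounded, and

$$\Psi-\psi_{p'}(1-\varepsilon)\le N^{-(1-\varepsilon)r+o(1)}. \tag{16}$$

For $v\ge0$ and $q\le1/2$,

$$\psi_q(1-\varepsilon+v)-\psi_q(1-\varepsilon)=\frac{(1-q)v}{(1-q\varepsilon)(1-q\varepsilon+qv)}\ge\tfrac14\min(v,1/q).$$

The left side of (16) is therefore at least $(\varepsilon/4)\,\mathbb E_K\min(g_K,1/p')$. Combining this with (12), (13) and (14) gives

$$(1-\varepsilon)r\le a(1-2r)\qquad\text{and}\qquad(1-\varepsilon)r\le b(1-2r)-\gamma.$$

Letting $\varepsilon\to0$ yields $r\le r(\gamma)$. This proves (i).

### C.4 Inconsistency for $\gamma>b$

Suppose that the tuning is consistent when $\ell\equiv1$, so that $R_n\to1$ in probability. Then $\Omega$ contains a minority observation with probability tending to one. The expected number of such observations is at most $N(k+1)^d2^{-k}$, so $2^k\le N^{1+o(1)}$. Fatou's lemma also gives $\mathbb ER_n=1-(1-2^{-k})^s\to1$, so $s/2^k\to\infty$.

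Now take $\ell^*=(1+g^{(2)})/2$. By (1) and (13),

$$\Psi^*:=\mathbb E_K\big[\psi_{p'}(\ell^*_K(x))\,\mathbf 1\{K_1=3\}\big]\ge c\min\big(k,\,N^{\gamma-b-o(1)}\big)\longrightarrow\infty.$$

The leaves with $K_1=3$ satisfy $P_1(A)\ge ck^{-2}$ and $\pi_A\ge2^{-k-1}$. Since $k=O(\log N)$, inequality (3) shows that their contribution to $R_n$ is $\Psi^*(1+o_{\mathbb P}(1))$. The other contributions are nonnegative, so $R_n\to\infty$ in probability. This proves (ii). ∎
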